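# A SHORT PROOF OF OPTIMALITY FOR THE CONSUMER SUBPROBLEM OF THE PRODUCER-CONSUMER MODEL

Claude

*Autonomous unpublished manuscript*

The Producer-Consumer Model (PCM) of Chakrabarti (2017) infers topical interests from a directed network. Its central algorithmic theorem says that a three-branch search finds a consumer's maximum a posteriori (MAP) interests when the producers' topics and link probabilities are held fixed. The objective has a kink, and its variables have both individual bounds and a shared cap. We give a short, self-contained proof of this theorem. One identity writes the objective as a sum of terms, and the output of the search maximizes all of them at once. The proof needs only the sign of a derivative and the intermediate value theorem. It also gives uniqueness when the penalty is positive, and an exact stopping rule for the search.

*Key words and phrases.* Directed networks, MAP estimation, resource allocation, water-filling.

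## 1. Introduction.

The accounts that a person follows say something about what she likes to read. PCM turns this into an estimation problem. Each producer writes on one topic, and each consumer has a degree of interest in every topic. Since attention is limited, a consumer's total interest is penalized above 1 and forbidden above a cap $\tau$. Chakrabarti (2017) fits the model by alternating between producers and consumers.

*The consumer update.* The consumer step is the only one that optimizes over a vector of coupled variables. Algorithm 1 of that paper reduces it to a search for a single number $\ell$. Theorem 4.3 there asserts that the result is optimal, and we regard it as the paper's main theorem. The search has three branches, and each coordinate of its output can be 0, 1 or in between. *Does a proof have to work through these possibilities?*

It does not. Let $S$ be the consumer's total interest, and put $M=\max\{1,S\}$. The penalty is linear in $M$, and the cap just confines $M$ to $[1,\tau]$. The three branches correspond to the three possible signs of one coefficient of $M$.

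### 1.1. *Our contributions.*

*Proof*: We prove Theorem 4.3 of Chakrabarti (2017) for the problem it addresses, equation (4.2) of that paper, in which the link probabilities are fixed. We also prove that the searches have solutions in their prescribed intervals. No result of that paper, and no theorem of optimization theory, is invoked.

*Scope*: We allow any penalty $\lambda\ge0$ and any cap $\tau\in(1,\infty]$. This includes the settings $\lambda=0$ and $\tau=\infty$, both used in the original experiments. An example shows that the link probabilities must be held fixed.

*Consequences*: The maximizer is unique if $\lambda>0$. Also, the $L_1$ error of an unfinished search equals its residual.

Section 2 compares the argument with earlier ones, Section 3 sets up the problem, and Section 4 states the results. Section 5 concludes. The proofs are given in full in Supplement A below.

## 2. Related work.

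The consumer update is a separable concave resource allocation problem, a class surveyed by Patriksson (2008). Clipping the inverse of a derivative at a common level is the classical water-filling rule. It is usually derived from the Karush–Kuhn–Tucker (KKT) conditions [Boyd and Vandenberghe (2004)]. D'Amico, Sanguinetti and Palomar (2014) give a general version with box constraints.

The closest problems we know come from electricity pricing. Alahmed and Tong (2021, Theorem 1) maximize a separable concave utility minus a payment that has a kink in total consumption. Alahmed et al. (2023, Lemma 2) add hard limits on the total. The latter proof divides the problem into three convex programs, according to whether the total is above, below or at the kink. It then introduces multipliers for the individual bounds, the division and the limits. Our proof has one parameter, supplied by the algorithm, and does not divide the feasible set.

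There are also direct arguments for a hard budget without a penalty. Xing et al. (2018, Lemma 1) separate the coordinates that increase from those that decrease, and compare integrals of derivatives. The shortest argument we know is that of Everett (1963): a point that maximizes utility minus priced resources is optimal among all points using no more resources. *Our treatment of the individual topics is Everett's argument.* With a penalty, his conclusion is not enough, because competing points may use more of the resource and pay for it. The standard remedy is to compute the subdifferential of the penalty and cap, and to check each branch against it.

Our simplification is to replace that step by an identity. Using $M$ is a form of the familiar slack-variable device [Boyd and Vandenberghe (2004)]. We claim novelty neither for that device nor for the form of the solution. The contribution is their arrangement into a proof that handles all feasible points and all three branches together.

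The original proof of Theorem 4.3 is in a separate supplement to Chakrabarti (2017), which we were unable to consult. Our comparison is therefore with the arguments above, and we make no line-by-line comparison with that supplement.

## 3. The consumer subproblem.

In PCM, consumer $u$ has interest $\theta_{ut}\in[0,1]$ in each topic $t$ of a finite set $\mathcal T$. Producer $v$ has a topic $t_v$ and a purity $\alpha_v$. Each time $v$ draws a follower from the $N$ consumers, $u$ is chosen with probability $\theta_{u,t_v}p_v+(1-\theta_{u,t_v})q_v$, where

$$
p_v=\frac{1+\alpha_v}{N},\qquad q_v=\frac1N\Bigl(1-\frac{\alpha_vN_{t_v}}{N-N_{t_v}}\Bigr),\qquad N_t=\sum_u\theta_{ut}. \tag{3.1}
$$

We call $p_v$ and $q_v$ the *link probabilities*.

### 3.1. *Problem specification.*

Fix a consumer, and let $O$ be the finite, nonempty set of producers she follows. For $v\in O$, the current estimates of $t_v$, $p_v$ and $q_v$ are treated as constants. As in the original paper, $p_v>q_v>0$; Remark 1 covers the remaining cases. Let $\lambda\ge0$ and $\tau\in(1,\infty]$.

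*Objective*: Write $x\in[0,1]^{\mathcal T}$ for her interests, and $S(x)=\sum_tx_t$. The MAP problem, equation (4.2) of Chakrabarti (2017), is to

$$
\begin{aligned}
&\text{maximize}\quad \sum_{v\in O}\log\bigl(x_{t_v}p_v+(1-x_{t_v})q_v\bigr)-\lambda\max\{0,S(x)-1\}\\
&\text{subject to}\quad x\in[0,1]^{\mathcal T},\quad S(x)\le\tau .
\end{aligned}\tag{3.2}
$$

Put $\kappa_v=q_v/(p_v-q_v)>0$. The argument of each logarithm is $(p_v-q_v)(x_{t_v}+\kappa_v)$. So, up to an additive constant, the objective is

$$
F(x)=\sum_t f_t(x_t)-\lambda\max\{0,S(x)-1\},\qquad f_t(z)=\sum_{v\in O:\,t_v=t}\log(z+\kappa_v).
$$

*Clipped inverses*: Let $\Gamma=\{t_v\mid v\in O\}$. For $t\in\Gamma$, the derivative

$$
h_t(z)=f_t'(z)=\sum_{v\in O:\,t_v=t}\frac1{z+\kappa_v}
$$

is a continuous, strictly decreasing bijection from $(-y_t,\infty)$ to $(0,\infty)$, where $y_t=\min\{\kappa_v\mid v\in O,\ t_v=t\}$. With the convention $h_t^{-1}(0)=\infty$, define for $\ell\ge0$

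$$
w_t(\ell)=\max\{0,\min\{1,h_t^{-1}(\ell)\}\}.
$$

For $t\notin\Gamma$, we have $f_t=0$ and set $w_t=0$. Finally, let

$$
W(\ell)=\sum_tw_t(\ell),\qquad a=\min_{t\in\Gamma}h_t(1),\qquad b=\max_{t\in\Gamma}h_t(0).
$$

## 4. Analysis and inference.

In this notation, the update of Chakrabarti (2017) is as follows.

**Algorithm 1** (Consumer update)

1. If $W(\lambda)<1$, solve $W(\ell)=1$ for $\ell\in[a,\lambda)$.
2. If $1\le W(\lambda)\le\tau$, take $\ell=\lambda$.
3. If $W(\lambda)>\tau$, solve $W(\ell)=\tau$ for $\ell\in(\lambda,b]$.

The output is $\theta=(w_t(\ell))_{t\in\mathcal T}$.

The equations are solved by binary search. The theorem concerns their exact solutions, and Corollary 4.2 deals with stopping early.

THEOREM 4.1 [Chakrabarti (2017), Theorem 4.3]. *Let $O$ be nonempty, let the topics $t_v$ and link probabilities $p_v>q_v>0$ be fixed, and let $\lambda\ge0$ and $\tau\in(1,\infty]$. Then the branch selected by Algorithm 1 has a solution $\ell$, and for any such solution the output $\theta$ solves (3.2). Every maximizer agrees with $\theta$ on $\Gamma$. If $\lambda>0$, then $\theta$ is the only maximizer.*

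The proof rests on the following identity, in which $M(x)=\max\{1,S(x)\}$:

$$
F(x)-\lambda=\sum_t\bigl[f_t(x_t)-\ell x_t\bigr]\;-\;\ell\bigl[M(x)-S(x)\bigr]\;+\;(\ell-\lambda)M(x). \tag{4.1}
$$

For intuition, suppose the consumer acquires $M$ units of attention and resells them to the topics at price $\ell$. The first unit is free and further units cost $\lambda$ each. The three terms are the topics' surplus, the loss on unsold attention, and her profit up to a constant. At the price chosen by the algorithm, none of the three can be improved.

*Stopping the search.* The target total $s=S(\theta)$ is known as soon as the branch is selected: it is $1$, $W(\lambda)$ or $\tau$. Hence the error at any trial value of $\ell$ can be read off directly.

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, every $\ell'\ge0$ satisfies*

$$
\sum_t|w_t(\ell')-\theta_t|=|W(\ell')-s|.
$$

REMARK 1 (Boundary cases). A producer with $p_v=q_v$, that is, with zero purity, adds a constant to (3.2) and can be deleted from $O$. If $O$ is empty, then $x=0$ is optimal and no search is needed. Theorem 4.1 also holds when some $q_v=0<p_v$, with $\log0=-\infty$ and with the third search taken over $(\lambda,\infty)$.

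REMARK 2 (Why the link probabilities are fixed). By (3.1), $q_v$ depends on the consumers' interests through $N_{t_v}$. Problem (3.2) freezes this dependence, and the theorem is false otherwise.

Take $N=3$, one topic, and three producers of purity 1, each drawing one follower. Let $u$ follow the first producer, and let a second consumer follow the other two. Give $u$ interest $x$, and give both other consumers interest 0. If $q_v$ is recomputed from (3.1), the likelihood is

$$
\Bigl(\tfrac23x+(1-x)q(x)\Bigr)q(x)^2,\qquad q(x)=\frac13\Bigl(1-\frac{x}{3-x}\Bigr).
$$

This equals $1/27$ at $x=0$ and $1/54$ at $x=1$, and there is no penalty at either point. Yet Algorithm 1 returns $x=1$.

## 5. Conclusions.

With the producers' topics and link probabilities fixed, the optimality of the PCM consumer update follows from inspecting the terms of (4.1). The logarithms matter only through their derivatives being continuous, positive and strictly decreasing.

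The result concerns one subproblem. It does not address the consistency of the estimator, or global optimality of the alternating procedure. By Remark 2, it also does not imply that an update increases the full posterior once the link probabilities are recomputed.

## SUPPLEMENT A: PROOFS

PROOF OF THEOREM 4.1. *The search succeeds.* The function $W$ is continuous and nonincreasing, with $W(a)=|\Gamma|\ge1$ and $W(b)=0$. If $W(\lambda)<1$, then $a<\lambda$, and the intermediate value theorem gives a solution in $[a,\lambda)$. If $W(\lambda)>\tau$, then $\lambda<b$, and it gives a solution in $(\lambda,b]$. In every branch, $\ell\ge0$ and $1\le S(\theta)\le\tau$. So $\theta$ is feasible and $M(\theta)=S(\theta)$.

*The output is optimal.* Since $\max\{0,S-1\}=M-1$, adding and subtracting $\ell S$ and $\ell M$ gives (4.1). Among feasible points, $\theta$ maximizes each term on its right-hand side.

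(i) For $t\in\Gamma$, the function $f_t(z)-\ell z$ has derivative $h_t(z)-\ell$. It therefore strictly increases up to $h_t^{-1}(\ell)$ and strictly decreases afterwards. Its only maximizer on $[0,1]$ is $w_t(\ell)=\theta_t$. For $t\notin\Gamma$, the function is $-\ell z$, which is maximized at $\theta_t=0$.

(ii) The term $-\ell[M(x)-S(x)]$ is never positive, and it vanishes at $\theta$.

(iii) Every feasible $x$ has $1\le M(x)\le\tau$. The algorithm makes $M(\theta)=1$ when $\ell<\lambda$, and $M(\theta)=\tau$ when $\ell>\lambda$. So $\theta$ maximizes $(\ell-\lambda)M(x)$.

Hence $\theta$ maximizes $F$.

*Uniqueness.* Any other maximizer must also maximize every term, so by (i) it agrees with $\theta$ on $\Gamma$. If $\lambda>0$, then $\ell\ge\min\{a,\lambda\}>0$, and (i) also forces its remaining coordinates to be 0. ∎

PROOF OF COROLLARY 4.2. Each $w_t$ is nonincreasing, so the differences $w_t(\ell')-w_t(\ell)$ are all nonnegative or all nonpositive. Their sum is $W(\ell')-s$. ∎

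PROOF OF THE LAST CLAIM IN REMARK 1. A topic $t$ with some $\kappa_v=0$ has $y_t=0$, so $h_t^{-1}$ is positive and tends to 0 at infinity. Thus $W(\ell)\to0$ as $\ell\to\infty$, which replaces $W(b)=0$ in the proof of Theorem 4.1. For such a topic $\theta_t>0$, so $F(\theta)$ is finite. The rest of that proof is unchanged. ∎

## REFERENCES

ALAHMED, A. S., CAVRARO, G., BERNSTEIN, A. and TONG, L. (2023). Operating-envelopes-aware decentralized welfare maximization for energy communities. Available at arXiv:2310.07157.

ALAHMED, A. S. and TONG, L. (2021). On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies. Available at arXiv:2109.09977.

BOYD, S. and VANDENBERGHE, L. (2004). *Convex Optimization*. Cambridge Univ. Press, Cambridge.

CHAKRABARTI, D. (2017). Modeling node incentives in directed networks. *Ann. Appl. Stat.* **11**, no. 4. DOI:10.1214/17-AOAS1079. Supplement: DOI:10.1214/17-AOAS1079SUPP.

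D'AMICO, A. A., SANGUINETTI, L. and PALOMAR, D. P. (2014). Convex separable problems with linear and box constraints in signal processing and communications. Available at arXiv:1407.4477.

EVERETT, H., III (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.* **11** 399–417.

PATRIKSSON, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European J. Oper. Res.* **185** 1–46.

XING, C., JING, Y., WANG, S., MA, S. and POOR, H. V. (2018). New viewpoint and algorithms for water-filling solutions in wireless communications. Available at arXiv:1808.01707.
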